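# A smooth exact penalty function for constrained optimization problems without linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical differentiable exact penalty functions are built from continuous multiplier functions and assume linearly independent constraint gradients. We show that continuous multiplier formulas cannot be extended to points with nonunique multipliers under the Mangasarian–Fromovitz condition, but that a differentiable exact penalty function still exists. Its value is obtained from first derivatives by one convex subproblem. For twice continuously differentiable data, on any bounded open set and for a large enough scaling parameter, it is continuously differentiable and has the same stationary points and local minimizers as the nondifferentiable penalty function. No constraint qualification is needed for this. Its gradient is locally Lipschitz if the Hessians of the data are. The construction also covers conic constraints and every composition of a convex Lipschitz function with such data. For large enough parameters, Newton's method on the new function converges locally quadratically under the Mangasarian–Fromovitz condition and the strong second-order condition at every multiplier.

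**Key words.** Constrained optimization problems, Multiplier function, Exact penalty function, Degenerate constraints, Global convergence, Superlinear convergence rate

## 1. Introduction

We study the nonlinear program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\ j\in L_1,\\ & g_j(x)=0,\ j\in L_2,\end{array}\tag{1.1}$$

where $L_1\cup L_2=\{1,\dots,m\}$ and $f,g_j:R^n\to R$ are twice continuously differentiable. Write the feasible set as $X=\{x\mid g(x)\in K\}$ with the corresponding cone $K$, and put

$$A(x)=(\nabla g_1(x),\dots,\nabla g_m(x)),\qquad \mathcal L(x,\lambda)=f(x)+\lambda^Tg(x).$$

Norms are Euclidean. LICQ and MFCQ denote the linear independence and Mangasarian–Fromovitz constraint qualifications.

Many methods for (1.1) estimate the multipliers from the current point. The gradient projection method of Luo and Wang [1], a descendant of Rosen's method [2], controls its penalty parameter by

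$$\pi(x)=-\big(A(x)^TA(x)+D(x)\big)^{-1}A(x)^T\nabla f(x),\tag{1.2}$$

where $D(x)$ is diagonal with entries $g_j(x)^2$ on $L_1$ and $0$ on $L_2$. It also selects constraints by a continuous multiplier function, as in [3]. Its analysis assumes LICQ.

The same device underlies the differentiable exact penalty functions of Fletcher [4, 5], Glad and Polak [6], Di Pillo and Grippo [7] and later authors [8]–[11]. These functions turn (1.1) into a single smooth unconstrained problem. They need LICQ at least on the feasible set, or its conic analogue.

By contrast, the nondifferentiable function

$$F(x)=f(x)+c\,\mathrm{dist}(g(x),K)\tag{1.3}$$

is exact under much weaker conditions. A local solution is a local minimizer of $F$ for some $c$ exactly when the problem is *calm* there [12]. This holds under MFCQ, and under any local error bound for the constraints.

The known ways of smoothing such problems each give something up. The function of Huyer and Neumaier [13] is not smooth at the solutions. A regularized multiplier estimate requires the regularization to be driven to zero [11]. The Moreau envelope of $F$ is smooth and exact, but each evaluation is itself a nonlinear problem in $f$ and $g$ [14]. The forward–backward envelope [15] requires a projection onto $X$.

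In this paper we show that smoothness costs no additional constraint qualification. The function is

$$P(x)=\max_{\|\lambda\|\le c,\ \lambda_j\ge0\ (j\in L_1)}\left\{\mathcal L(x,\lambda)-\frac{\|\nabla_x\mathcal L(x,\lambda)\|^2}{2\rho\,(2-\|\lambda\|^2/c^2)}\right\},\tag{1.4}$$

where $\rho$ is at least twice a bound on the Hessian of the Lagrangian. Then $P$ is continuously differentiable and has the same stationary points, local minimizers and global minimizers as $F$ (Theorem 3.2). If the Hessians are Lipschitz, $\nabla P$ satisfies a Lipschitz estimate that involves neither the dimensions nor the conditioning of $A(x)$. To our knowledge, this is the first differentiable exact penalty function computed from derivatives at one point that is valid under MFCQ alone, or under calmness alone.

The maximizer in (1.4) may be discontinuous, and Theorem 2.1 shows that this is unavoidable. The main point is that its variation, weighted by the stationarity residual, obeys a Lipschitz bound. The gradient of $P$ depends on the multiplier only in this weighted way. The same bound gives a Lipschitz field of feasible descent directions for compact inequality-constrained sets under MFCQ.

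Several ingredients are borrowed. Defining a penalty function by a linearized subproblem goes back to [5]. Regularizing the multipliers according to the residual is the idea of stabilized SQP [16]. A proximal weight that depends linearly on the multipliers occurs in the moving balls method [17], and the two-sided comparison with $F$ follows the pattern of [15]. The new element is a *strongly concave* weight and the estimate that it yields. Fast local convergence without LICQ is known for other methods under weaker second-order conditions [18]. The purpose of Section 4 is to show that the ordinary Newton method on $P$ achieves it.

Section 2 describes the penalty function and the algorithm. Section 3 proves smoothness, exactness and global convergence, and Section 4 treats the convergence rate. Examples are given in Section 5 and conclusions in Section 6.

## 2. Description of the Penalty Function and the Algorithm

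**Definition 2.1.** A *multiplier function* of (1.1) is a continuous map $\mu:R^n\to R^m$ whose value at each KKT point is a KKT multiplier of that point.

We first explain why the classical approach stops at LICQ. Call $\mathcal D(x)=(f(x),g(x),\nabla f(x),A(x))$ the *data* at $x$. A *small modification* of (1.1) at $x^*$ adds small constants and small multiples of $\|x-x^*\|^2$ to $f$ and the $g_j$. It is *regular* if $x^*$ is a KKT point of the modified problem at which LICQ holds.

**Theorem 2.1.** *Let $x^*$ be a KKT point that satisfies MFCQ and has more than one multiplier.*

*1) No map of the data that is continuous at $\mathcal D(x^*)$ returns the multiplier of $x^*$ for all regular small modifications.*

*2) There is no function $\Phi$, continuously differentiable near $\mathcal D(x^*)$, such that for all regular small modifications $\Phi(\mathcal D(\cdot))$ has value $f(x^*)$ and gradient zero at $x^*$.*

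Proof. 1) The multiplier set is a bounded polyhedron [19], so it has two different vertices $\lambda^1,\lambda^2$. Fix $i\in\{1,2\}$. Since $\lambda^i$ is a vertex, the gradients indexed by $L_2\cup\{j\in L_1\mid\lambda^i_j>0\}$ are linearly independent. Subtract $t>0$ from all the other constraints. This modification is regular, with multiplier $\lambda^i$. Its data $\mathcal D^i_t$ at $x^*$ tend to $\mathcal D(x^*)$ as $t\to0$. Continuity would therefore give $\lambda^1=\lambda^2$.

2) Consider the partial derivatives of $\Phi$ at $\mathcal D^i_t$. Varying the constants in $f$ and in the inactive constraints shows that $\Phi_f=1$, and that $\Phi_{g_j}=0$ for inactive $j$. By the chain rule,

$$0=\nabla f+\sum_j\Phi_{g_j}\nabla g_j+\nabla^2f\,\Phi_{\nabla f}+\sum_j\nabla^2g_j\,\Phi_{\nabla g_j}.$$

Adding a multiple of $\|x-x^*\|^2$ to one function changes its Hessian but not the data at $x^*$. Hence $\Phi_{\nabla f}=\Phi_{\nabla g_j}=0$, and LICQ gives $\Phi_g(\mathcal D^i_t)=\lambda^i$. As in 1), this contradicts the continuity of $\Phi_g$. ∎

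Whenever LICQ fails at a feasible point, some objective has several multipliers there (cf. [20]): take minus the sum of the active constraints. Example 5.1 shows further that a single problem satisfying MFCQ may have no multiplier function at all.

We carry out the construction for a general composite function

$$F(x)=f(x)+h(g(x)),$$

where $h:R^m\to R$ is convex and Lipschitz with constant $c>0$. Let $h^*$ be its conjugate. The set $\Lambda=\mathrm{dom}\,h^*$ lies in the ball of radius $c$, and

$$F(x)=\max_{\lambda\in\Lambda}\{\mathcal L(x,\lambda)-h^*(\lambda)\}.$$

A point $x$ is *stationary* for $F$ if $\nabla_x\mathcal L(x,\lambda)=0$ for some $\lambda\in\partial h(g(x))$. For (1.3), $\Lambda$ is the set in (1.4) and $h^*=0$ on it.

The first of the following assumptions holds throughout unless stated otherwise. The second is used only where it is named.

**H 2.1.** *$\|\nabla^2_{xx}\mathcal L(x,\lambda)\|\le M$ for all $x$ and all $\|\lambda\|\le c$, and the parameter $\rho>0$ satisfies $\rho\ge2M$.*

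**H 2.2.** *$\nabla^2_{xx}\mathcal L(\cdot,\lambda)$ is Lipschitz with constant $N$ for all $\|\lambda\|\le c$.*

The global bounds are removed in Corollary 3.3. Define

$$w(\lambda)=\rho\Big(2-\frac{\|\lambda\|^2}{c^2}\Big),\qquad P(x)=\max_{\lambda\in\Lambda}\Big\{\mathcal L(x,\lambda)-h^*(\lambda)-\frac{\|\nabla_x\mathcal L(x,\lambda)\|^2}{2w(\lambda)}\Big\}.\tag{2.1}$$

On $\Lambda$ we have $\rho\le w\le2\rho$. The expression in braces is concave in $\lambda$, and it is the minimum over $y$ of

$$S_x(y,\lambda)=\mathcal L(x,\lambda)+\nabla_x\mathcal L(x,\lambda)^T(y-x)+\tfrac12w(\lambda)\|y-x\|^2-h^*(\lambda).$$

**Lemma 2.2.** *The maximum in (2.1) is attained. A vector $\lambda\in\Lambda$ is a maximizer if and only if, for some $d$,*

$$\nabla_x\mathcal L(x,\lambda)+w(\lambda)d=0,\qquad u:=g(x)+A(x)^Td-\frac{\rho\|d\|^2}{c^2}\lambda\in\partial h^*(\lambda).\tag{2.2}$$

*In that case, with $y=x+d$, for all $y'\in R^n$ and $\lambda'\in\Lambda$,*

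$$S_x(y',\lambda)\ge P(x)+\frac\rho2\|y'-y\|^2,\qquad S_x(y,\lambda')\le P(x)-\frac{\rho\|d\|^2}{2c^2}\|\lambda'-\lambda\|^2.\tag{2.3}$$

Proof. The objective in (2.1), extended by $-\infty$, is upper semicontinuous on the closed ball of radius $c$, so a maximizer exists. If $d$ is defined by the first equation in (2.2), the gradient of the smooth part of this objective is $u$. Thus (2.2) is necessary.

Conversely, (2.2) says that $y$ minimizes $S_x(\cdot,\lambda)$ and that $\lambda$ maximizes the concave function $S_x(y,\cdot)$. So $(y,\lambda)$ is a saddle point, $\lambda$ is a maximizer in (2.1), and $S_x(y,\lambda)=P(x)$. The first function has modulus of convexity at least $\rho$, and the second has modulus of concavity at least $\rho\|d\|^2/c^2$. This gives (2.3). ∎

We write $d(x),\lambda(x)$ for a solution of (2.2), and set

$$B(x,\lambda)=w(\lambda)I-\nabla^2_{xx}\mathcal L(x,\lambda).$$

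Section 3 shows that $\nabla P(x)=-B(x,\lambda(x))d(x)$. Any method of smooth unconstrained minimization can then be applied. We analyze the following one.

**Algorithm:**

Choose $x^0\in R^n$ and $\alpha\in(0,\frac12)$. Set $k=0$.

**Step 1** *Subproblem.* Solve (2.1) at $x^k$, obtaining $\lambda^k$ and $d^k$. If $d^k=0$, stop.

**Step 2** *Direction.* Choose a symmetric positive definite matrix $H_k$ and solve $H_ks^k=B(x^k,\lambda^k)d^k$.

**Step 3** *Line search.* Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$P(x^k+ts^k)\le P(x^k)+\alpha t\nabla P(x^k)^Ts^k.\tag{2.4}$$

**Step 4** *Update.* Put $x^{k+1}=x^k+t_ks^k$, increase $k$ by one, and return to Step 1.

**Remark 1.** For (1.1), Step 1 is a second-order cone program: maximize $\mathcal L(x,\lambda)-t$ subject to $\lambda\in\Lambda$, $t\ge0$, $0\le s\le w(\lambda)$ and $\|\nabla_x\mathcal L(x,\lambda)\|^2\le2ts$. The gradient costs one further Hessian–vector product.

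**Remark 2.** If there are only equality constraints and $\|\lambda\|<c$, then (2.2) gives

$$\Big(A^TA+\frac{\rho w\|d\|^2}{c^2}I\Big)\lambda=wg-A^T\nabla f.$$

In (1.2) the regularization vanishes on every active constraint. Here it vanishes only at stationary points.

## 3. Smoothness, Exactness and Global Convergence

Applying H 2.1 to $\pm c\,v/\|v\|$ gives $\|\sum_jv_j\nabla^2g_j(x)\|\le M\|v\|/c$ for every $v$. Also, $w$ is Lipschitz on $\Lambda$ with constant $2\rho/c$. Hence, for $\lambda,\lambda'\in\Lambda$,

$$\frac\rho2I\preceq B(x,\lambda)\preceq\frac{5\rho}2I,\qquad\|B(x,\lambda)-B(x,\lambda')\|\le\min\Big\{\frac{5\rho}{2c}\|\lambda-\lambda'\|,\ 2\rho\Big\}.\tag{3.1}$$

The gradient of $S_x(y,\lambda)$ with respect to $x$ is $-B(x,\lambda)(y-x)$. So, with $p=x'-x$ and $x_t=x+tp$,

$$S_x(y,\lambda)-S_{x'}(y,\lambda)=\int_0^1(y-x_t)^TB(x_t,\lambda)\,p\,dt.\tag{3.2}$$

The next estimate takes the place of continuity of the multipliers.

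**Lemma 3.1.** *Let $(d,\lambda)$ and $(d',\lambda')$ solve (2.2) at $x$ and $x'$, respectively. Then*

$$\|(x+d)-(x'+d')\|+\frac{\|d\|}{c}\|\lambda-\lambda'\|\le8\|x-x'\|.\tag{3.3}$$

*In particular, $d(x)$ is unique and Lipschitz with constant $9$, and $\lambda(x)$ is unique when $d(x)\ne0$.*

Proof. Put $y=x+d$, $y'=x'+d'$ and $\delta=\|p\|$. Let $a$ and $b$ be the two terms on the left of (3.3). By (2.3) at $x$ and at $x'$,

$$S_x(y',\lambda)-S_x(y,\lambda')\ge\tfrac\rho2(a^2+b^2),\qquad S_{x'}(y,\lambda')-S_{x'}(y',\lambda)\ge\tfrac\rho2a^2.$$

Add these inequalities, and use (3.2), $y-x_t=d-tp$ and (3.1):

$$\begin{aligned}\rho\big(a^2+\tfrac12b^2\big)&\le\int_0^1\Big[(y'-y)^TB(x_t,\lambda)+(d-tp)^T\big(B(x_t,\lambda)-B(x_t,\lambda')\big)\Big]p\,dt\\&\le\tfrac52\rho(a+b)\delta+\rho\delta^2.\end{aligned}$$

Since $a^2+\frac12b^2\ge\frac13(a+b)^2$, we obtain $(a+b)^2\le\frac{15}2(a+b)\delta+3\delta^2$. This implies $a+b\le8\delta$. Taking $x'=x$ gives the uniqueness statements. ∎

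**Theorem 3.2.** *Suppose that H 2.1 holds.*

*1) $P$ is continuously differentiable on $R^n$, with*

$$\nabla P(x)=-B(x,\lambda(x))d(x),\qquad\tfrac\rho2\|d(x)\|\le\|\nabla P(x)\|\le\tfrac{5\rho}2\|d(x)\|.\tag{3.4}$$

*2) If H 2.2 also holds, then for all $x,x'$,*

$$\|\nabla P(x)-\nabla P(x')\|\le\big(23\rho+N\|d(x)\|\big)\|x-x'\|.\tag{3.5}$$

*3) For all $x$,*

$$F(x+d(x))+\tfrac\rho4\|d(x)\|^2\le P(x)\le F(x)-\tfrac\rho2\|d(x)\|^2.\tag{3.6}$$

*4) $P$ and $F$ have the same stationary points, and they are equal at those points. They have the same local minimizers, strict local minimizers, global minimizers and infimum. If $F$ has bounded level sets, so does $P$.*

Proof. 1) and 2). By Lemma 3.1, $G(x)=-B(x,\lambda(x))d(x)$ does not depend on the choice of $\lambda(x)$. In the notation of that lemma,

$$G(x')-G(x)=[B(x,\lambda)-B(x,\lambda')]d+[B(x,\lambda')-B(x',\lambda')]d+B(x',\lambda')(d-d').$$

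By (3.1) and (3.3), the norms of the first and last terms add up to at most $\frac52\rho(b+a+\delta)\le23\rho\delta$. The middle term tends to zero as $x'\to x$, because the Hessians are continuous and $\Lambda$ is bounded. Under H 2.2 its norm is at most $N\|d\|\delta$. Thus $G$ is continuous, and under H 2.2 it satisfies (3.5).

It remains to show that $G=\nabla P$. From (2.3),

$$S_{x'}(y',\lambda)-S_x(y',\lambda)\le P(x')-P(x)\le S_{x'}(y,\lambda')-S_x(y,\lambda').$$

By (3.3), $y'\to y$ and $\|d\|\,\|\lambda-\lambda'\|\to0$ as $x'\to x$. So, by (3.1) and (3.2), both outer expressions equal $G(x)^Tp+o(\delta)$. The bounds in (3.4) follow from (3.1).

3) The first inequality of (2.3), with $y'=x$, gives $P(x)+\frac\rho2\|d\|^2\le S_x(x,\lambda)\le F(x)$. The second one and Taylor's formula give, for every $\lambda'\in\Lambda$,

$$P(x)\ge S_x(y,\lambda')\ge\mathcal L(y,\lambda')-h^*(\lambda')+\tfrac12(\rho-M)\|d\|^2.$$

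Maximizing over $\lambda'$ completes the proof of (3.6).

4) For $d=0$, (2.2) reads $\nabla_x\mathcal L(x,\lambda)=0$ and $\lambda\in\partial h(g(x))$. Hence $x$ is stationary for $F$ if and only if $d(x)=0$, which by (3.4) means $\nabla P(x)=0$. At such a point (3.6) gives $P(x)=F(x)$.

A local minimizer $x^*$ of either function is stationary, so $d(x^*)=0$ and $P(x^*)=F(x^*)$. If $x^*$ locally minimizes $P$, then $F\ge P$ shows that it locally minimizes $F$. If it locally minimizes $F$, then for $x$ near $x^*$ the point $x+d(x)$ is near $x^*$, and

$$P(x)\ge F(x+d(x))+\tfrac\rho4\|d(x)\|^2\ge P(x^*).$$

Strictness is preserved in both directions. In the second one, equality forces $d(x)=0$ and $x+d(x)=x^*$.

By (3.6) the infima agree. Since the values agree at stationary points, so do the global minimizers. Finally, if $F$ has bounded level sets, it is bounded below. Then (3.6) bounds both $x+d(x)$ and $d(x)$ on each level set of $P$. ∎

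We now return to constraints. In the next statement $K$ may be any closed convex cone, such as the semidefinite cone. MFCQ then means Robinson's condition: no nonzero vector $\nu$ normal to $K$ at $g(x)$ satisfies $A(x)\nu=0$.

**Corollary 3.3.** *Let $f,g$ be twice continuously differentiable, with no bound on their Hessians. Let $F$ be given by (1.3), and let $\Omega$ be a bounded open set.*

*1) For each $c>0$ there is $\rho(c)$ such that, for $\rho\ge\rho(c)$, the function $P$ is continuously differentiable on $\Omega$ and has the same stationary points and local minimizers there as $F$. Its gradient is locally Lipschitz on $\Omega$ if the Hessians of $f,g$ are locally Lipschitz.*

*2) A local solution $x^*\in\Omega$ is a local minimizer of $P$, for all large $c$ and all $\rho\ge\rho(c)$, if and only if the problem is calm at $x^*$.*

*3) Suppose that MFCQ holds on $X\cap\bar\Omega$, and that $\mathrm{dist}(g(\cdot),K)^2$ has no infeasible stationary point in $\bar\Omega$. Then, for all large $c$ and all $\rho\ge\rho(c)$, the stationary points of $P$ in $\Omega$ are exactly the KKT points in $\Omega$, and its local minimizers in $\Omega$ are exactly the local solutions in $\Omega$.*

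Proof. Multiply $f$ and $g$ by a smooth function with compact support that equals one near $\bar\Omega$. This changes neither $F$ nor $P$ on $\Omega$, and H 2.1 now holds for large $\rho$. Theorem 3.2 gives 1). Part 2) follows from 1) and the characterization of calmness recalled in Section 1.

By 1), it suffices to prove 3) for $F$, where the argument is classical. Let $\Pi_K$ be the projection onto $K$. A feasible point is stationary for $F$ if and only if it has a KKT multiplier of norm at most $c$. At an infeasible point, the only element of $\partial h(g(x))$ is the vector of length $c$ in the direction $g(x)-\Pi_Kg(x)$.

Suppose that the stationary points and the KKT points in $\Omega$ differ for a sequence $c_k\to\infty$. Then there are $x_k\in\Omega$ and $\lambda_k$ normal to $K$ at $\Pi_Kg(x_k)$ such that $\|\lambda_k\|\ge c_k$ and $\nabla_x\mathcal L(x_k,\lambda_k)=0$. Along a subsequence, $x_k\to\bar x$ and $\lambda_k/\|\lambda_k\|\to\nu$, with $A(\bar x)\nu=0$. If $\bar x$ is feasible, this contradicts MFCQ. Otherwise $\nu$ is parallel to $g(\bar x)-\Pi_Kg(\bar x)$, which contradicts the second assumption.

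It follows that a local minimizer of $F$ in $\Omega$ is feasible, and hence is a local solution. For the converse, Robinson's theorem [21] and compactness give $\kappa$ such that $\mathrm{dist}(x,X)\le\kappa\,\mathrm{dist}(g(x),K)$ near $X\cap\bar\Omega$. Let $\ell$ be a Lipschitz constant of $f$ near $\bar\Omega$. Comparing $x$ with a nearest feasible point shows that each local solution in $\Omega$ locally minimizes $F$ when $c\ge\ell\kappa$. ∎

**Remark 3.** Calmness cannot be weakened within a natural class of formulas. Let $\Phi$ be a locally Lipschitz function of the data with $\Phi\le f$ whenever $g\in K$. Formula (1.4) is of this kind. Near a feasible $x^*$ we then have $\Phi(\mathcal D(x))\le f(x)+\kappa\,\mathrm{dist}(g(x),K)$ for some $\kappa$. So if $\Phi(\mathcal D(\cdot))$ has a local minimum at $x^*$ with value $f(x^*)$, the problem is calm there.

The construction also produces feasible directions. Solutions of parametric quadratic programs can fail to be locally Lipschitz under MFCQ (see [22]), whereas the following field has a universal Lipschitz constant.

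**Corollary 3.4.** *Let $L_2=\emptyset$, let $X$ be compact with MFCQ at each of its points, and let the Hessians of $f$ and all $g_j$ be bounded in norm by $M_0$. Apply the construction with*

$$\tilde f=f+2\tau\sum_jg_j,\qquad h(v)=\tau\sum_j\big(\max\{v_j,0\}-2v_j\big),\qquad c=2\tau\sqrt m,$$

*where $\tilde f$ replaces $f$. For large $\tau$, and then large $\rho$, the field $d$ is Lipschitz with constant $9$ and has the following properties at every $x\in X$. It vanishes if and only if $x$ is a KKT point, the segment from $x$ to $x+d(x)$ lies in $X$, and*

$$f(x+d(x))\le f(x)-\tfrac{3\rho}4\|d(x)\|^2.$$

Proof. Here $F=f+\tau\sum_j\max\{g_j,0\}$ and $\Lambda=[-2\tau,-\tau]^m$. Put $\mu_j=\lambda_j+2\tau\in[0,\tau]$, so that $\tilde f+\lambda^Tg=f+\mu^Tg$.

By MFCQ and compactness there are $\gamma,t_0>0$ such that each $x\in X$ has a unit vector $v$ with

$$g_j(x)+t\nabla g_j(x)^Tv\le-\gamma t\qquad\text{for all } j \text{ and } 0<t\le t_0.$$

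Let $\Gamma=\max_X\|\nabla f\|$. Choose $\tau>(\Gamma+1+\Gamma^2/2)/\gamma$, and then $\rho\ge\max\{1/t_0,\,2m\tau M_0\}$ satisfying H 2.1. Every KKT multiplier has sum at most $\Gamma/\gamma<\tau$. So the stationary points of $F$ in $X$ are the KKT points.

Let $x\in X$. Taking $\mu=0$ in (2.1), and $y'=x+v/\rho$ in (2.3), gives

$$f(x)-\frac{\Gamma^2}{2\rho}\le P(x)\le f(x)+\frac1\rho\Big(\Gamma+1-\gamma\sum_j\mu_j(x)\Big).$$

Hence every $\mu_j(x)<\tau$, and (2.2) gives $u_j\le0$. Since $-\lambda_j\ge\tau$ and $\rho\tau/c^2\ge M_0/2$,

$$g_j(x)+\nabla g_j(x)^Td+\tfrac12M_0\|d\|^2\le0.$$

Taylor's formula now gives $g_j(x+td)\le(1-t)g_j(x)\le0$ for $t\in[0,1]$. The decrease of $f$ follows from (3.6), and the Lipschitz bound from Lemma 3.1. ∎

For the algorithm we make the usual assumption on the matrices.

**H 3.1.** *There are $0<\sigma_1\le\sigma_2$ such that $\sigma_1I\preceq H_k\preceq\sigma_2I$ for all $k$.*

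**Theorem 3.5.** *Under H 2.1 and H 3.1 the algorithm is well defined. Its final point, or each of its accumulation points, is stationary for $F$. Under the conditions of Corollary 3.3 3), every such point in $\Omega$ is a KKT point.*

Proof. By (3.4), $s^k=-H_k^{-1}\nabla P(x^k)$ is a descent direction unless $x^k$ is stationary, so Step 3 terminates.

Suppose that a subsequence tends to $\bar x$ with $\nabla P(\bar x)\ne0$. Along it, $s^k$ is bounded and $\nabla P(x^k)^Ts^k\le-\beta$ for some $\beta>0$ and all large $k$. By continuity of $\nabla P$, (2.4) holds along it for all $t$ below a fixed positive number. So $P(x^k)$ decreases by a fixed amount infinitely often, which contradicts $P(x^k)\to P(\bar x)$. Theorem 3.2 and Corollary 3.3 finish the proof. ∎

## 4. Superlinear Convergence of the Algorithm

In this section $F$ is the function (1.3) for problem (1.1), and H 2.1 and H 2.2 hold. Put $J(\lambda)=L_2\cup\{j\in L_1\mid\lambda_j>0\}$. We add the following assumption, which requires neither LICQ nor strict complementarity.

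**H 4.1.** *$x^*$ is a KKT point satisfying MFCQ. Each of its multipliers $\lambda^*$ satisfies $\|\lambda^*\|<c$, and $\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on $\{z\mid\nabla g_j(x^*)^Tz=0,\ j\in J(\lambda^*)\}$.*

Write $\delta=\|x-x^*\|$ and $a_j=\nabla g_j(x^*)$. Constants in $O(\cdot)$ do not depend on $x$. Let $\partial^2P(x)$ be the Clarke Jacobian of $\nabla P$, that is, the convex hull of all limits of $\nabla^2P$ along sequences of differentiability points of $\nabla P$ tending to $x$.

**Lemma 4.1.** *For $x$ near $x^*$, every solution of (2.2) satisfies $\|d\|\le9\delta$, $\|\lambda\|<c$, $u\in K$, and $u_j=0$ for $j\in J(\lambda)$. Moreover, $x^*$ has a multiplier $\lambda^*$ with $J(\lambda^*)\subseteq J(\lambda)$ and $\|\lambda-\lambda^*\|=O(\delta)$.*

Proof. Since $d(x^*)=0$, Lemma 3.1 bounds $d$, and $u\to g(x^*)$ as $x\to x^*$. By (2.2), every limit of $\lambda$ is a multiplier of $x^*$. So $\|\lambda\|<c$ for $x$ near $x^*$, and then $\partial h^*(\lambda)=\{u\in K\mid u^T\lambda=0\}$. In particular, all constraints in $J=J(\lambda)$ are active at $x^*$.

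The polyhedron of multipliers of $x^*$ supported in $J$ is nonempty when $x$ is close enough to $x^*$. Indeed, there are finitely many sets $J$, and a set that occurs along a sequence tending to $x^*$ supports a limit multiplier. Hoffman's bound [23] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations. For $\lambda$ this violation is

$$\|\nabla_x\mathcal L(x^*,\lambda)\|\le M\delta+2\rho\|d\|=O(\delta).\qquad∎$$

**Lemma 4.2.** *There is $\gamma>0$ such that $V\succeq\gamma I$ for all $x$ near $x^*$ and all $V\in\partial^2P(x)$. Thus $P$ is strongly convex near $x^*$.*

Proof. It suffices to consider $V=\nabla^2P(x)$ where this exists. Take $\lambda,\lambda^*$ from Lemma 4.1, and write

$$J=J(\lambda),\quad H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*),\quad w=w(\lambda^*),\quad B=wI-H,\quad A=A(x^*).$$

Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{a_j\mid j\in J\}$. By H 4.1, compactness of the multiplier set and the finite number of sets $J$, there is $\gamma_0>0$, independent of $x$, such that $z^THz\ge\gamma_0\|z\|^2$ whenever $\Pi z=0$.

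Given a unit vector $\xi$, choose $\eta=O(1)$ supported in $J$ with $A\eta=\Pi B\xi$. For small $|t|$ we have $\lambda+t\eta\in\Lambda$. The objective of (2.1) at $(x+t\xi,\lambda+t\eta)$ is therefore at most $P(x+t\xi)$, with equality at $t=0$. We compare the symmetric second differences of these two functions of $t$. Since $\nabla_x\mathcal L(x,\lambda)=O(\delta)$ and

$$\nabla_x\mathcal L(x+t\xi,\lambda+t\eta)=\nabla_x\mathcal L(x,\lambda)+t\big(\nabla^2_{xx}\mathcal L(x,\lambda)\xi+A(x)\eta\big)+O(t^2),$$

the comparison gives

$$\xi^TV\xi\ge\xi^TH\xi+2\xi^TA\eta-\frac{\|H\xi+A\eta\|^2}{w}-O(\delta).$$

Put $z=(I-\Pi)B\xi/w$ and $\zeta=z-\xi=-(H\xi+A\eta)/w$. Using $z^TA\eta=0$, the first three terms on the right equal

$$\xi^TH\xi+2\zeta^TH\xi+w\|\zeta\|^2=z^THz+\zeta^TB\zeta\ge\gamma_0\|z\|^2+\tfrac\rho2\|\zeta\|^2.$$

Because $\|z-\zeta\|=1$, this is at least $(1/\gamma_0+2/\rho)^{-1}$. ∎

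**Lemma 4.3.** *For $x$ near $x^*$ and all $V\in\partial^2P(x)$,*

$$\nabla P(x)=V(x-x^*)+O(\delta^2),\qquad P(x)-P(x^*)=\tfrac12\nabla P(x)^T(x-x^*)+O(\delta^3).\tag{4.1}$$

Proof. We first record a perturbation bound, valid at any point $x$. Suppose that $\tilde d\ne0$ and $\tilde\lambda$ solve (2.2) after $\nabla f(x)$ and $g(x)$ are replaced by $\nabla f(x)-r$ and $g(x)-e$. This replacement subtracts $r^T(y-x)+e^T\lambda$ from $S_x(y,\lambda)$. Put

$$a=\|d(x)-\tilde d\|,\qquad b=\|\tilde d\|\,\|\lambda(x)-\tilde\lambda\|/c.$$

Adding the inequalities (2.3) for the two problems gives $\rho(a^2+\frac12b^2)\le\|r\|a+c\|e\|b/\|\tilde d\|$. Therefore

$$a+b\le\frac3\rho\Big(\|r\|+\frac{c\|e\|}{\|\tilde d\|}\Big).\tag{4.2}$$

Now fix $x\ne x^*$ near $x^*$. Let $\xi=x-x^*$, and take $d,\lambda,u,\lambda^*$ from Lemma 4.1. By Lemma 4.2 and (3.4),

$$\|d\|\ge2\gamma\delta/(5\rho).\tag{4.3}$$

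The set $J_0=\{j\mid u_j=0\}$ contains $J(\lambda)$ and consists of constraints active at $x^*$. With $G_j=\nabla^2g_j(x^*)$, Taylor's formula gives for $j\in J_0$

$$0=a_j^T(\xi+d)+q_j+O(\delta^3),\qquad q_j=\tfrac12\xi^TG_j\xi+\xi^TG_jd-\frac{\rho\|d\|^2}{c^2}\lambda_j.\tag{4.4}$$

Let $z$ be the orthogonal projection of $\xi+d$ onto $\mathrm{span}\{a_j\mid j\in J_0\}$. Since $q_j=O(\delta^2)$ and there are finitely many sets $J_0$, we have $z=O(\delta^2)$.

For small $|t|$ define

$$x_t=x+t\xi,\qquad d_t=d+t(d+z),\qquad\lambda_t=\lambda+t(\lambda-\lambda^*).$$

Let $r(t)$ and $u(t)$ be the two expressions in (2.2) evaluated at $(x_t,d_t,\lambda_t)$. Then $r(0)=0$. Using $\nabla_x\mathcal L(x^*,\lambda^*)=0$, we find

$$r'(0)=\nabla^2_{xx}\mathcal L(x,\lambda)\xi+A(x)(\lambda-\lambda^*)+w(\lambda)d+O(\delta^2)=r(0)+O(\delta^2)=O(\delta^2).$$

For $j\in J_0$ we have $a_j^Tz=a_j^T(\xi+d)$, so (4.4) yields

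$$u_j'(0)=a_j^T(\xi+d+z)+2q_j+O(\delta^3)=O(\delta^3).$$

Let $e(t)$ equal $u(t)$ on $J_0$ and zero elsewhere. For sufficiently small $|t|$, depending on $x$, we have $u_j(t)<0$ outside $J_0$. Also, $\lambda_t$ lies in $\Lambda$ and is supported in $J_0$, because $J(\lambda^*)\subseteq J(\lambda)$. So $(d_t,\lambda_t)$ solves the perturbed system at $x_t$, with $r(t)=O(|t|\delta^2)$ and $e(t)=O(|t|\delta^3)$. From (4.2), (4.3), (3.1) and (3.4),

$$\nabla P(x_t)=-B(x_t,\lambda_t)d_t+O(|t|\delta^2)=(1+t)\nabla P(x)+O(|t|\delta^2).\tag{4.5}$$

This proves the first formula in (4.1) wherever $\nabla P$ is differentiable. Taking limits and convex combinations extends it to $\partial^2P(x)$.

Finally, apply (4.5) at each point $x^*+s\xi$, $0<s\le1$. It shows that the locally Lipschitz map $s\mapsto\nabla P(x^*+s\xi)/s$ has derivative $O(\delta^2)$ almost everywhere. Thus $\nabla P(x^*+s\xi)=s\nabla P(x)+O(\delta^2)$, and integration gives the second formula. ∎

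The last assumption is a Dennis–Moré condition. By Lemma 4.2 and (3.5), the Newton choice $H_k\in\partial^2P(x^k)$ near $x^*$ satisfies both it and H 3.1.

**H 4.2.** *There are $V_k\in\partial^2P(x^k)$ such that $\|(H_k-V_k)s^k\|=o(\|s^k\|)$.*

The rest follows the standard argument for semismooth gradients [24].

**Theorem 4.4.** *Suppose that H 2.1, H 2.2, H 3.1, H 4.1 and H 4.2 hold, and that $x^*$ is an accumulation point of the iterates. Then $x^k\to x^*$, $t_k=1$ for all large $k$, and*

$$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).$$

*If $\|(H_k-V_k)s^k\|=O(\|s^k\|^2)$, the convergence is Q-quadratic.*

Proof. Put $\delta_k=\|x^k-x^*\|$. Near $x^*$ we have $\|s^k\|=O(\delta_k)$ and $P(x)\ge P(x^*)+\frac\gamma2\|x-x^*\|^2$. Hence, whenever $\delta_k$ is below a fixed threshold,

$$\delta_{k+1}^2\le2\big(P(x^{k+1})-P(x^*)\big)/\gamma.$$

Since $P(x^k)$ decreases to $P(x^*)$, induction from a late iterate near $x^*$ gives $x^k\to x^*$.

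By (4.1) and H 4.2,

$$V_k(x^k+s^k-x^*)=V_k(x^k-x^*)-\nabla P(x^k)+(V_k-H_k)s^k=o(\delta_k).$$

Lemma 4.2 gives $\|x^k+s^k-x^*\|=o(\delta_k)$, and $O(\delta_k^2)$ under the stronger condition. Using (4.1) again,

$$P(x^k+s^k)-P(x^k)=\tfrac12\nabla P(x^k)^Ts^k+o(\delta_k^2).$$

Moreover, $\nabla P(x^k)^Ts^k\le-\gamma^2\delta_k^2/\sigma_2$. Since $\alpha<\frac12$, (2.4) holds with $t=1$ for all large $k$. ∎

## 5. Examples

**Example 5.1** *(no multiplier function exists).* Minimize $x_0$ over $(x_0,x_1,x_2)$ subject to

$$g_{1,2}=\pm x_1x_2-\tfrac12x_1^2-x_0\le0,\qquad g_{3,4}=\pm x_1x_2-\tfrac12x_2^2-x_0\le0.$$

MFCQ holds everywhere, with direction $(1,0,0)$. Since $x_0+\max_jg_j\ge\frac12|x_1x_2|$, the solutions are the points $(0,0,t)$ and $(0,t,0)$. For $t\ne0$, every multiplier has $\lambda_1+\lambda_2=1$ at the first point and $\lambda_1+\lambda_2=0$ at the second. So no multiplier selection is continuous at the origin.

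For $c>1$, the global minimizers of $F$ are exactly these solutions. The data are quadratic, so $N=0$. For $\rho\ge2M$, the function (1.4) has the same global minimizers, and its gradient is Lipschitz on all of $R^3$ with constant $23\rho$.

**Example 5.2** *(a constant weight fails).* Minimize $x_1$ subject to $x_2\pm x_2^2-x_1\le0$. Again MFCQ holds everywhere. Replace $w(\lambda)$ by the constant $\rho$, and call the resulting function $P_0$.

Consider the $C^1$ curve $x(t)=(t-t|t|,\,t)$ for small $|t|$, and put $\theta=1-2|t|$. Where $t+2d_2<0$, the linearized constraints reduce to $d_1\ge\theta d_2$. The minimizer of $d_1+\frac\rho2\|d\|^2$ under this constraint lies in that region and has multiplier at most one. So, for $c>1$,

$$P_0(x(t))=t-t|t|-\frac{\theta^2}{2\rho(1+\theta^2)},$$

which is not differentiable at $t=0$.

**Example 5.3** *(a second derivative cannot be expected).* Let $f=0$, $g(x)=x$ and $h(v)=\max\{v,0\}$ on $R$. Then $d(x)=0$ for $x\le0$. For $x>0$, (2.3) with $y'=0$ gives $P(x)\le\rho x^2$. By (3.6), $x+d(x)\le\rho x^2$, so $|d(x)|\ge x/2$ for small $x>0$. Consequently, no function whose gradient is comparable to $|d(x)|$, as in (3.4), is twice differentiable at zero.

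## 6. Conclusion

Continuous multiplier formulas stop at linear independence, but differentiable exact penalty functions do not. For $\rho$ at least twice the Hessian bound, the function (1.4) is continuously differentiable without any constraint qualification, and it is exact precisely when the nondifferentiable penalty function is. With Lipschitz Hessians, MFCQ and the strong second-order condition at every multiplier, Newton's method on it converges quadratically for large enough parameters.

The cost is one convex subproblem per evaluation, in place of the linear system (1.2). We have treated $c$ and $\rho$ as fixed. Their automatic choice and the numerical performance of the method remain to be studied.
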